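# A Singly Iterative Multiplier Method for Variational Inequalities: Convergence at Linearly Stable Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Itoh, Fukushima and Ibaraki proposed a multiplier method for asymmetric variational inequalities with smooth, possibly non-convex inequality constraints. They proved local convergence for a second order multiplier estimate and left open the first order update used in their computations. This paper treats the first order update with a fixed step length. Call a Karush–Kuhn–Tucker pair linearly stable if all solutions of the linearized projected dynamical system on its critical cone tend to zero. This condition is strictly weaker than second order sufficiency. First, we show that it gives local linear convergence for all large penalty parameters and an explicit range of step lengths, without a constraint qualification or strict complementarity. It is also necessary for a convergence estimate whose constants are uniform in the penalty parameter. Then, we show that the method converges from the initial point of any trajectory of the nonlinear projected system that tends to such a solution, if the penalty parameter is large and the step length is a suitable multiple of its reciprocal. This second result requires the Mangasarian–Fromovitz condition on the closure of the trajectory, and either a unique multiplier or affine active constraints at the solution.

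## 1. Introduction

A multiplier method is singly iterative if it takes one explicit step in the variables between two updates of the multipliers. Itoh, Fukushima and Ibaraki [8] introduced such a method for variational inequalities. Their Theorem 3 proves local convergence under strict complementarity and a positive definiteness condition. It uses a second order multiplier estimate, which requires linearly independent active gradients and a nonsingular Jacobian of the Lagrangian mapping. They report that they could not prove convergence for the much cheaper first order update.

For optimization problems, local convergence of such iterations has been established under linear independence, strict complementarity and second order sufficiency. See Bertsekas [1] for equality constraints, Xu [14] for convex programs, and Ramirez and Lacoste-Julien [12] for non-convex programs. When subproblems are solved to sufficient accuracy, Fernández and Solodov [4] need only second order sufficiency, and Izmailov, Kurennoy and Solodov [9] treat equality constrained variational problems under noncriticality. For nonmonotone variational inequalities, Zhao, Zhu and Zhang [15] prove global convergence of an averaged variant of the singly iterative method. They assume convex constraints and a primal-dual Minty solution, and obtain a linear rate under metric subregularity.

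In this paper, we replace positivity and Minty conditions by stability of the projected dynamical system of Dupuis and Nagurney [3]. The stability of these systems and their linearizations is studied in [5,10,11]. The idea that a large penalty reproduces projected dynamics is also known. In particular, Hauswirth, Dörfler and Teel [6] approximate projected dynamics on prox-regular sets by a continuous-time penalty system. They obtain practical stability in general and exact convergence in a strongly monotone case. We need estimates for a discrete method with multipliers, and the errors must shrink in proportion to the distance from the solution.

We first define linear stability and derive these estimates. Next, we prove that linear stability alone gives local linear convergence for large penalty parameters and small steps, together with a converse (Theorem 1). The multipliers may be nonunique or form an unbounded set. Under additional assumptions on the constraints, we then extend convergence to the region of attraction of the projected system (Theorem 2). To our knowledge, both theorems are new. Finally, we discuss traffic equilibria and give an example covered by both theorems in which the augmented mapping is not locally monotone for any penalty parameter.

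Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $v_+$ is the componentwise positive part of $v$, $K^\circ$ is the polar of a cone $K$, and $N_C$ is the normal cone to a convex set $C$. The Jacobian of $F$ is $F'$, and $\nabla g$ is the matrix with columns $\nabla g_i$.

## 2. Modified Variational Inequalities and Linear Stability

Let $F:R^n\to R^n$ be continuously differentiable, let $g:R^n\to R^m$ be twice continuously differentiable, and put $S=\{x\mid g(x)\le0\}$. As in [8], we study the variational inequality on $S$ through the system
$$F(x)+\nabla g(x)u=0,\qquad g(x)\le0,\quad u\ge0,\quad \langle u,g(x)\rangle=0.\tag{2.1}$$
Fix a solution $(x^*,u^*)$. Let $I=\{i\mid g_i(x^*)=0\}$, and let $\Lambda$ be the set of all multipliers for $x^*$. Let $A$ be the $m$ by $n$ matrix whose $i$th row is $\nabla g_i(x^*)^T$ for $i\in I$ and zero otherwise. Define
$$B=F'(x^*)+\sum_i u_i^*\nabla^2g_i(x^*),$$
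$$K_*=\{v\mid v_i=0\text{ if }i\notin I;\ v_i\ge0\text{ if }i\in I,\ u_i^*=0\},$$
$$C=\{y\mid Ay\in K_*^\circ\},\qquad Z=\{v\in K_*\mid A^Tv=0\}.$$
Then $C$ is the critical cone, and $\Lambda-u^*$ coincides with $Z$ near the origin.

A *trajectory* is a locally absolutely continuous curve $z:[0,\infty)\to S$ such that, for almost every $t$, some $\nu=\nu(t)$ satisfies
$$\dot z=-F(z)-\nabla g(z)\nu,\qquad \nu\ge0,\quad\langle\nu,g(z)\rangle=0.\tag{2.2}$$
This is the projected dynamical system in multiplier form. Its linearization at $(x^*,u^*)$ is
$$\dot y=-By-\xi,\qquad y\in C,\quad \xi\in N_C(y).\tag{2.3}$$
System (2.3) is governed by a Lipschitz perturbation of a maximal monotone operator. It therefore has a unique solution on $[0,\infty)$ for each $y(0)\in C$, and the solution map at time $t$ has Lipschitz constant $e^{\|B\|t}$ [2, Chapter III]. This map is positively homogeneous.

In (2.2), the function $s\mapsto\langle\nu(t),g(z(s))\rangle$ is maximal at $s=t$, so $\nabla g(z)\nu$ is orthogonal to $\dot z$. Similarly, $\xi$ is orthogonal to $\dot y$. Hence, almost everywhere,
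$$\|\dot z\|,\ \|\nabla g(z)\nu\|\le\|F(z)\|,\qquad \|\dot y\|,\ \|\xi\|\le\|By\|.\tag{2.4}$$

We call $(x^*,u^*)$ *linearly stable* if every solution of (2.3) tends to zero.

**Lemma 1.** (a) Linear stability holds if and only if there are $N\ge1$ and $\gamma>0$ such that all solutions of (2.3) satisfy
$$\|y(t)\|\le Ne^{-\gamma t}\|y(0)\|,\qquad t\ge0.\tag{2.5}$$
(b) It holds under the second order sufficient condition, that is, if $\langle y,By\rangle>0$ for all nonzero $y\in C$.

(c) If $C$ is a subspace and the columns of $Q$ form an orthonormal basis of $C$, it holds if and only if all eigenvalues of $Q^TBQ$ have positive real parts.

*Proof:* (a) Assume linear stability. Each unit vector of $C$ has a neighborhood and a time $t\ge1$ such that solutions starting in this neighborhood have norm at most $1/2$ at time $t$. Take a finite cover of the unit vectors, and let $T$ be the largest of the corresponding times. By homogeneity, every solution at least halves its norm after a time in $[1,T]$, and meanwhile grows by a factor of at most $e^{\|B\|T}$. This gives (2.5). The converse is clear.

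(b) Since $\langle\xi,y\rangle=0$, the derivative of $\|y\|^2$ is $-2\langle y,By\rangle$.

(c) With $y=Qw$, system (2.3) becomes $\dot w=-Q^TBQw$. □

In particular, the hypotheses of Theorem 3 of [8] imply linear stability.

We shall use two classical error bounds. For a consistent system of linear equations and inequalities, the distance to the solution set is at most a constant times the residual (Hoffman [7]). The same bound holds near a solution of a continuously differentiable system if the Mangasarian–Fromovitz condition (MFCQ) holds there (Robinson [13]). MFCQ means that no nontrivial combination of the active gradients, with nonnegative coefficients for the inequalities, vanishes.

## 3. The Method and Its Basic Estimates

The following is Algorithm 2 of [8] with a fixed step length and the first order update (4.1) of that paper. We omit the termination test.

**Algorithm 1**

Step 0. Select $\sigma>0$, $\alpha>0$ and $(x^0,u^0)\in R^n\times R^m$. Let $k=0$.

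Step 1. Let $p^k=(u^k+\sigma g(x^k))_+$ and $x^{k+1}=x^k-\alpha(F(x^k)+\nabla g(x^k)p^k)$.

Step 2. Let $u^{k+1}=(u^k+\sigma g(x^{k+1}))_+$. Increase $k$ by one and go to Step 1. □

To cover the linearized method as well, we allow the projection $P$ onto any closed convex cone $K\subset R^m$ in this section. One iteration from $(x,u)$ is then
$$p=P(u+\sigma g(x)),\quad H=F(x)+\nabla g(x)p,\quad x^+=x-\alpha H,\quad u^+=P(u+\sigma g(x^+)).\tag{3.1}$$
We write $\tau=\alpha\sigma$ and $\beta=\alpha/\sigma$.

A *reference set* is a nonempty closed set $M\subset K$ such that the function $\varphi(x)=\langle\mu,g(x)\rangle$ is the same for all $\mu\in M$, and
$$\Omega=\{x\mid g(x)\in K^\circ,\ \varphi(x)=0\}$$
is nonempty. Given such a set, define $f=F+\nabla\varphi$ and
$$V(x,u)=\operatorname{dist}(x,\Omega)^2+\beta\operatorname{dist}(u,M)^2,\qquad W(x,u;z)=\|x-z\|^2+\beta\operatorname{dist}(u,M)^2.$$

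Fix constants $a>0$, $L\ge1$, $\ell\ge0$, $\kappa>0$ and $\theta\in(0,1)$, and assume $\tau a^2\le\theta$. Put
$$\eta=\frac{1-\theta}2,\qquad\lambda=\eta\min\Big\{\frac1{8\kappa},a^2\Big\},\qquad b=\Big(\frac2{\lambda^2}+\frac3{\lambda\eta a^2}\Big)^{1/2},\qquad b'=(1+L)b.$$
Note that $\lambda\tau\le\eta$. A closed ball is *admissible* if, on that ball, $\|\nabla g\|\le a$, $f$ is $L$-Lipschitz and $\nabla g$ is $\ell$-Lipschitz. A pair $(x,u)$ is *regular* if $V=V(x,u)$ satisfies
$$\sigma^2V\le\kappa\big(\|p-u\|^2+\tau\|H-f(x)\|^2\big),\qquad 4\ell\sqrt V\le\lambda\sqrt\tau.\tag{3.2}$$

Inequalities like (3.4) below are standard in convex problems when $z$ is a solution [14]. Here $z$ is arbitrary, so that we can later move it along a curve.

**Lemma 2.** Let an admissible ball contain $x$ and a point $\bar x\in\Omega$ nearest to $x$. Let $\mu\in M$ be nearest to $u$. Then
$$\|p-\mu\|\le2\sigma\sqrt{V/\tau},\qquad\|x^+-x\|\le\alpha\|f(x)\|+2\sqrt V.\tag{3.3}$$
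Suppose also that $(x,u)$ is regular and that the ball contains $x^+$, a point $z$, and a point $\bar z\in\Omega$ nearest to $z$. Then
$$\begin{aligned}W(x^+,u^+;z)\le{}&W(x,u;z)-2\alpha\langle f(x),x-z\rangle-2\lambda\tau V+\frac{3\alpha^2}\eta\|f(x)\|^2\\&+2\sqrt{\tau V}\big(\ell\|x-z\|^2+2a\operatorname{dist}(z,\Omega)\big),\end{aligned}\tag{3.4}$$
$$V(x^+,u^+)\le(1-\lambda\tau)V+\lambda\tau\big(b\|f(x)\|/\sigma\big)^2.\tag{3.5}$$

*Proof:* Put $q=p-\mu$ and $\Delta=x^+-x=-\alpha(f(x)+\nabla g(x)q)$. Since $P(\mu+\sigma g(\bar x))=\mu$, we have $\|q\|\le\|u-\mu\|+\sigma a\|x-\bar x\|$. Together with $a\sqrt\tau\le1$, this gives (3.3).

Write $u+\sigma g(x)=p+s$ with $s\in K^\circ$ and $\langle p,s\rangle=0$. Since $\|Pw\|=\operatorname{dist}(w,K^\circ)$,
$$\|u^+\|\le\|p+\sigma(g(x^+)-g(x))\|.$$
Moreover,
$$\|p\|^2=\|u\|^2+2\sigma\langle p,g(x)\rangle-\|p-u\|^2,\qquad\langle\mu,u^+\rangle\ge\langle\mu,u+\sigma g(x^+)\rangle.$$
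These three relations yield
$$\beta\|u^+-\mu\|^2\le\beta\|u-\mu\|^2+2\alpha\langle q,g(x^+)\rangle-\beta\|p-u\|^2+\theta\|\Delta\|^2.\tag{3.6}$$

Next, use $\|x^+-z\|^2=\|x-z\|^2-\|\Delta\|^2+2\langle\Delta,x^+-z\rangle$ and expand $g(x^+)$ and $g(z)$ at $x$. This gives
$$\begin{aligned}\|x^+-z\|^2\le{}&\|x-z\|^2-\|\Delta\|^2-2\alpha\langle f(x),x^+-z\rangle-2\alpha\langle q,g(x^+)-g(z)\rangle\\&+\alpha\ell\|q\|(\|\Delta\|^2+\|x-z\|^2).\end{aligned}\tag{3.7}$$
We have $\langle q,g(\bar z)\rangle\le0$, so $\langle q,g(z)\rangle\le a\|q\|\operatorname{dist}(z,\Omega)$. Also $\alpha\|q\|\le2\sqrt{\tau V}$, so (3.2) gives $\alpha\ell\|q\|\le\eta$.

In the sum of (3.6) and (3.7), the terms in $g(x^+)$ cancel and the coefficient of $\|\Delta\|^2$ is at most $-\eta$. Now
$$-\eta\|\Delta\|^2-2\alpha\langle f(x),\Delta\rangle\le-\frac\eta2\|\Delta\|^2+\frac{2\alpha^2}\eta\|f(x)\|^2\le-\frac{\eta\alpha^2}4\|H-f(x)\|^2+\frac{3\alpha^2}\eta\|f(x)\|^2.$$
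Since $\alpha^2=\beta\tau$, regularity gives
$$\beta\|p-u\|^2+\frac{\eta\alpha^2}4\|H-f(x)\|^2\ge2\lambda\tau V.$$
This proves (3.4).

For (3.5), take $z=\bar x$ in (3.4), and use $2\ell\sqrt{\tau V}\le\lambda\tau/2$, $\alpha^2\le\beta/a^2$ and
$$2\alpha\|f(x)\|\sqrt V\le\lambda\tau V/2+2\beta\|f(x)\|^2/\lambda.\qquad\square$$

The next lemma shows that the iterates follow any approximate solution of the projected system on $\Omega$. The error is measured relative to a scale $r$, which may be arbitrarily small. We write $V_k=V(x^k,u^k)$.

**Lemma 3.** For each $T>0$ there is $\Gamma\ge1$, depending only on $a,L,\kappa,\theta,T$, with the following property. Let $r>0$, $\ell r\le L\sqrt\tau$ and $1/\sigma\le\varepsilon\le1/\Gamma$, and put $\omega=r\sqrt{\Gamma\varepsilon}$. Let $z:[0,T]\to R^n$ be $r$-Lipschitz, and assume:

(i) For all $t$, the ball of radius $6\omega$ about $z(t)$ is admissible, and every pair with $\|x-z(t)\|\le\omega$ and $V(x,u)\le\max\{V_0,(b'r/\sigma)^2\}$ is regular.

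(ii) For all $t$, $\|f(z(t))\|\le r$ and $\operatorname{dist}(z(t),\Omega)\le\varepsilon\sqrt\tau\,r$.

(iii) For almost all $t$ and all $x$ with $\|x-z(t)\|\le2\omega$,
$$\langle\dot z+f(z),z-x\rangle\le L\big(r\operatorname{dist}(x,\Omega)+\|x-z\|^2\big)+\varepsilon r^2.$$

Put $W_k=W(x^k,u^k;z(k\alpha))$. If $W_0\le\varepsilon r^2$, then for $k\alpha\le T$,
$$W_k\le\omega^2,\qquad V_k\le(1-\lambda\tau)^kV_0+\big(1-(1-\lambda\tau)^k\big)(b'r/\sigma)^2.\tag{3.8}$$

*Proof:* We have $\omega\le r$ and $\alpha\le\varepsilon/a^2$. Require $\Gamma\ge\max\{a^{-2},(1+L)^2a^{-4}\}$. Then $\operatorname{dist}(z(t),\Omega)\le\omega$ and $\alpha(1+L)r\le\omega$.

Inequalities (3.8) hold for $k=0$. Suppose they hold up to $k$, and that $(k+1)\alpha\le T$. For $j\le k$, the pair $(x^j,u^j)$ is regular, $\|f(x^j)\|\le(1+L)r$, and $\sqrt{V_j}\le2\omega$. By (3.3), $\|x^{j+1}-x^j\|\le5\omega$. Thus Lemma 2 applies in the ball of radius $6\omega$ about $z(j\alpha)$, and (3.5) proves the second inequality of (3.8) for $k+1$.

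Put $h_j=\tau\sqrt{V_j}/r$. Since $\sqrt{V_j}\le2r(1-\lambda\tau)^{j/2}+b'r/\sigma$,
$$\sum_{j\le k}h_j\le4/\lambda+b'T.\tag{3.9}$$
Below, $c$ and $c'$ depend only on $a,L,\theta$. For $t\in[j\alpha,(j+1)\alpha]$ we have $\|x^j-z(t)\|\le\sqrt{W_j}+\alpha r\le2\omega$. By (iii), (3.3) and the Lipschitz continuity of $f$, almost every such $t$ satisfies
$$\begin{aligned}\langle\dot z,z(t)-x^{j+1}\rangle&\le\langle f(z(t)),x^j-z(t)\rangle+L\big(r\sqrt{V_j}+\|x^j-z(t)\|^2\big)+\varepsilon r^2+r\|x^{j+1}-x^j\|\\&\le\langle f(x^j),x^j-z(j\alpha)\rangle+c\big(W_j+r\sqrt{V_j}+\varepsilon r^2\big).\end{aligned}$$
Twice the integral of the left side is $W_{j+1}-W(x^{j+1},u^{j+1};z(j\alpha))$. When we add (3.4) with $z=z(j\alpha)$, the inner products containing $f(x^j)$ cancel. The remaining terms are controlled by
$$\alpha r\sqrt{V_j}\le h_j\varepsilon r^2,\quad \alpha^2r^2\le\alpha\varepsilon r^2/a^2,\quad\ell\sqrt{\tau V_j}\le Lh_j,\quad\sqrt{\tau V_j}\operatorname{dist}(z,\Omega)\le h_j\varepsilon r^2.$$
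Therefore
$$W_{j+1}+\varepsilon r^2\le\big(1+c'(\alpha+h_j)\big)(W_j+\varepsilon r^2).$$
By (3.9), $W_{k+1}\le\omega^2$ provided that $\Gamma\ge2\exp\big(c'(T+4/\lambda+b'T)\big)$. □

## 4. Convergence for Inequality Constrained Problems

We begin with local convergence. For the iterates of Algorithm 1, put
$$D_k=\big(\|x^k-x^*\|^2+\beta\operatorname{dist}(u^k,\Lambda)^2\big)^{1/2}.$$

**Theorem 1.** Let $(x^*,u^*)$ solve (2.1). Fix $\theta\in(0,1)$ and $a>0$ with $a\ge\|A\|$, and consider parameters satisfying
$$0<\alpha\le\theta/(\sigma a^2).\tag{4.1}$$

(a) Suppose that $(x^*,u^*)$ is linearly stable, let $\gamma$ be as in (2.5), and let $0<\gamma'<\gamma$. There are $\sigma_0$ and $N'$ with the following property. For all $\sigma\ge\sigma_0$ and all $\alpha$ satisfying (4.1), there is a neighborhood of $(x^*,u^*)$ from which Algorithm 1 converges R-linearly to a point of $\{x^*\}\times\Lambda$, and
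$$D_k\le N'e^{-\gamma'\alpha k}D_0,\qquad k\ge0.\tag{4.2}$$

(b) Conversely, fix $N'\ge1$ and $\gamma'>0$. Suppose that there is a sequence of parameter pairs satisfying (4.1), with $\sigma\to\infty$, for each of which (4.2) holds from some neighborhood of $(x^*,u^*)$. Then (2.5) holds with $N=N'$ and $\gamma=\gamma'$.

*Proof:* *The linearized method.* Let $\Phi_0$ be the iteration map (3.1) in variables $w=(y,v)$, with data $By$, $Ay$, $K_*$ in place of $F$, $g$, $K$. It is Lipschitz and positively homogeneous, and it fixes every point of $\{0\}\times Z$. Let $D(w)$ be the distance to this set in the norm $(\|y\|^2+\beta\|v\|^2)^{1/2}$.

Take $M=Z$, so that $\Omega=C$ and $f(y)=By$. Every ball is admissible with $\ell=0$ and $L=\max\{1,\|B\|\}$. Since $\sigma Ay-(p-v)\in K_*^\circ$, Hoffman's bound gives a constant $h$, independent of $\alpha$ and $\sigma$, with
$$\sigma\operatorname{dist}(y,C)\le h\|p-v\|,\qquad\operatorname{dist}(v,Z)\le\|p-v\|+h\|A^Tp\|.$$
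Thus every pair is regular with $\kappa=2h^2+2/a^2$.

If $y(\cdot)$ solves (2.3) and $L\|y(t)\|\le r$ on $[0,T]$, then (2.4) and $\xi\in N_C(y)$ give
$$\langle\xi,x-y(t)\rangle\le r\operatorname{dist}(x,C)\quad\text{for all }x.\tag{4.3}$$
Such a curve is $r$-Lipschitz and satisfies (i)–(iii) of Lemma 3.

Now assume (2.5). Choose $T\ge1$ with
$$4Ne^{4L-\gamma(T-1)}\le e^{-\gamma'(T+2)}.$$
By (4.1), $\alpha$ is uniformly small for large $\sigma$. Inequality (3.4) with $z=0$ then gives
$$D(\Phi_0w)^2\le(1+2L\alpha+3L^2\alpha^2/\eta)D(w)^2\le e^{4L\alpha}D(w)^2.\tag{4.4}$$
Suppose $D(w)>0$, and put $k_0=\lceil1/\alpha\rceil$, $R=e^{4L}D(w)$ and $r=LNR$. The iterates $(y^k,v^k)=\Phi_0^kw$ satisfy $\|y^k\|\le R$ for $k\le k_0$. By (3.5), for large $\sigma$,
$$V_{k_0}\le(e^{-\lambda\sigma}+b^2/\sigma^2)r^2\le r^2/\sigma.$$
Apply Lemma 3 from index $k_0$, with $\varepsilon=1/\sigma$, to the solution of (2.3) that starts at the projection of $y^{k_0}$ onto $C$. For $J=k_0+\lfloor T/\alpha\rfloor$ we have $\alpha J\le T+2$, and
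$$D(\Phi_0^Jw)\le NR\big(e^{-\gamma(T-1)}+L\sqrt{\Gamma/\sigma}\big)\le\tfrac12e^{-\gamma'\alpha J}D(w)\tag{4.5}$$
for $\sigma\ge\sigma_0$. Here $\sigma_0$ is independent of $\alpha$ and $w$. If $D(w)=0$, then (4.5) is trivial.

*Comparison with Algorithm 1.* Fix $\sigma$ and $\alpha$, and let $\Phi$ be the iteration map of Algorithm 1 in the variables $w=(y,v)=(x-x^*,u-u^*)$. Let $P_*$ be the projection onto $K_*$. As $w\to0$,
$$p-u^*=P_*(v+\sigma Ay)+O(\|y\|^2),\qquad H=By+A^TP_*(v+\sigma Ay)+o(\|y\|).$$
Since $\Phi_0w-w=O(D(w))$, it follows that $y^+=O(D(w))$. Applying the first expansion also to $u^+$, we obtain $\Phi w-\Phi_0w=o(D(w))$. By induction and the Lipschitz continuity of $\Phi_0$, for each fixed $j$,
$$\Phi^jw-\Phi_0^jw=o(D(w)),\qquad\Phi^jw-w=O(D(w)).\tag{4.6}$$

*Part (a).* By (4.4)–(4.6), there are a ball about $0$ and a constant $c$ such that, for $w$ in this ball and $j\le J$,
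$$D(\Phi^Jw)\le e^{-\gamma'\alpha J}D(w),\quad D(\Phi^jw)\le2e^{2L(T+2)}D(w),\quad\|\Phi^jw-w\|\le cD(w).$$
The displacements over successive blocks of $J$ steps are bounded by a geometric series with sum $O(D(w^0))$. If $w^0$ is small enough, the iterates therefore remain in any prescribed smaller ball and converge R-linearly to a point of $\{0\}\times Z$. Near $0$ we have $D(w^k)=D_k$. Hence (4.2) holds with $N'=2e^{(2L+\gamma')(T+2)}$.

*Part (b).* Let $y(\cdot)$ be a nonzero solution of (2.3), and put $w=(y(0),0)$. By (4.6), $\Phi^k(sw)/s\to\Phi_0^kw$ as $s\downarrow0$. Thus (4.2) gives
$$D(\Phi_0^kw)\le N'e^{-\gamma'\alpha k}\|y(0)\|.$$
For any $T>0$, apply Lemma 3 with $W_0=0$, $\varepsilon=1/\sigma$ and $r=L\max_{[0,T]}\|y\|$. For $k=\lfloor T/\alpha\rfloor$ we obtain
$$\|y(k\alpha)\|\le N'e^{-\gamma'\alpha k}\|y(0)\|+r\sqrt{\Gamma/\sigma}.$$
Letting $\sigma\to\infty$ proves (2.5). □

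The neighborhood in Theorem 1 may depend on $\sigma$ and $\alpha$. To treat distant starting points, we assume that
$$\text{either }\Lambda=\{u^*\},\text{ or the functions }g_i,\ i\in I,\text{ are affine.}\tag{4.7}$$
Put $\varphi_*=\langle u^*,g\rangle$, $\Omega_*=\{x\in S\mid\varphi_*(x)=0\}$ and $f_*=F+\nabla\varphi_*$. Then $f_*(x^*)=0$ and $f_*'(x^*)=B$.

**Lemma 4.** Under (4.7), $\Lambda$ is a reference set for $K=R^m_+$. There is $h>0$ such that, for all $x$ near $x^*$, all $\bar u\in\Lambda$, and all $p\ge0$ vanishing outside $I$,
$$\operatorname{dist}(x,\Omega_*)\le h\Big(\|g(x)_+\|+\sum_{\bar u_i>0}|g_i(x)|\Big),\tag{4.8}$$
$$\operatorname{dist}(p,\Lambda)\le h\|\nabla g(x)(p-u^*)\|.\tag{4.9}$$
Moreover,
$$\operatorname{dist}(x,\Omega_*)=\operatorname{dist}(x-x^*,C)+O(\|x-x^*\|^2).\tag{4.10}$$

*Proof:* In the affine case, $\langle\bar u,g(x)\rangle=-\langle F(x^*),x-x^*\rangle$ for every $\bar u\in\Lambda$. So $\Lambda$ is a reference set in both cases. For each $\bar u$, the set $\Omega_*$ is described near $x^*$ by $g_i=0$ for $\bar u_i>0$ and $g_i\le0$ for the other $i\in I$.

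In the affine case there are finitely many such descriptions, and Hoffman's bound gives (4.8) and (4.9). If $\Lambda=\{u^*\}$, then $Z=\{0\}$. This is MFCQ for the description of $\Omega_*$, so Robinson's bound gives (4.8). By compactness, it also gives $\|v\|\le h\|\nabla g(x)v\|$ for $v\in K_*$ and $x$ near $x^*$, which implies (4.9).

Finally, the points of $\Omega_*$ and $x^*+C$ nearest to $x$ lie within $2\|x-x^*\|$ of $x^*$. Each violates the system defining the other set by $O(\|x-x^*\|^2)$. Hence (4.10) follows from (4.8) and Hoffman's bound. □

**Theorem 2.** Let $(x^*,u^*)$ be linearly stable and satisfy (4.7). Let $z$ be a trajectory with $z(t)\to x^*$, and assume that $g\le0$ satisfies MFCQ at every point of the closure $X$ of its range. Fix $\tau>0$ with
$$\tau\max_{x\in X}\|\nabla g(x)\|^2<1.$$
Then there are positive constants $\delta,\sigma_0,N',\gamma'$ such that, whenever
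$$\sigma\ge\sigma_0,\qquad\alpha=\tau/\sigma,\qquad\|x^0-z(0)\|\le\delta,\qquad\|u^0\|\le\delta\sigma,$$
Algorithm 1 satisfies $\|x^k-x^*\|\le N'e^{-\gamma'\alpha k}$ for all $k$, and $u^k$ converges R-linearly to a point of $\Lambda$.

*Proof:* The set $X$ is compact. Choose $a>\max_X\|\nabla g\|$ with $\theta=\tau a^2<1$. Choose $\rho,\ell,L$ so that all balls of radius $\rho$ centered in $X$ are admissible for both $F$ and $f_*$. We shall use the relation
$$\sigma g(x)\le p-u,\quad\text{with equality in each component where }p_i>0.\tag{4.11}$$
The proof has three stages and involves a radius $\delta_1\in(0,\rho/4]$. This radius is fixed first, small enough for Stages 2 and 3. Then $\delta$ is chosen, and $\sigma_0$ is chosen last.

*Stage 1: following the trajectory.* Take $M=\{0\}$, so that $\Omega=S$ and $f=F$. By MFCQ and compactness, we may decrease $\rho$ and find $h_1$ such that
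$$\operatorname{dist}(x,S)\le h_1\|g(x)_+\|,\qquad\|p\|\le h_1\big(\|\nabla g(x)p\|+|\langle p,g(x)\rangle|\big)\tag{4.12}$$
whenever $\operatorname{dist}(x,X)\le\rho$ and $p\ge0$. If $\operatorname{dist}(x,X)\le\rho/2$ and $V\le\tau/4$, then (3.3) gives $\|p\|\le\sigma$. Hence (4.11) and (4.12) yield
$$\sigma\operatorname{dist}(x,S)\le h_1\|p-u\|,\qquad\|u\|\le(1+h_1)\|p-u\|+h_1\|H-F(x)\|.$$
Thus there are $\kappa,v_1>0$, independent of $\sigma$, such that all pairs with $\operatorname{dist}(x,X)\le\rho/2$ and $V\le v_1$ are regular.

Put $r=1+\max_X\|F\|$. By (2.4) and (4.12), $z$ is $r$-Lipschitz and $\|\nu\|\le h_1r$. For $\|x-z\|\le\rho/2$,
$$\langle\dot z+F(z),z-x\rangle\le\langle\nu,g(x)\rangle+\frac\ell2\|\nu\|\|x-z\|^2\le h_1r\Big(a\operatorname{dist}(x,S)+\frac\ell2\|x-z\|^2\Big).$$
Enlarge $L$ so that this implies the inequality in Lemma 3(iii), and so that $\ell r\le L\sqrt\tau$.

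Choose $T\ge2$ with $\|z(t)-x^*\|\le\delta_1/2$ for $t\ge T-1$. Choose $\varepsilon\le1/\Gamma$ with $\omega\le\min\{\delta_1/2,\rho/6\}$ and $\varepsilon r^2\le v_1$. Finally choose $\delta$ with $(1+\tau)\delta^2\le\varepsilon r^2$. Then $V_0\le W_0\le\varepsilon r^2$, and Lemma 3 applies for large $\sigma$. It gives
$$\|x^k-x^*\|\le\delta_1,\qquad\sigma\sqrt{V_k}\le2b'r\qquad\text{for }T-1\le k\alpha\le T.\tag{4.13}$$
The constant $2b'r$ does not depend on $\delta_1$ or $\sigma$. The same will be true of the positive constants $c_1,\dots,c_5$ and $R$ below.

*Stage 2: reaching $\Omega_*$.* Let $k$ and $k+1$ be in the range (4.13). Let $\hat x\in\Omega_*$ be nearest to $x^k$, and put
$$d_k=\|x^k-\hat x\|\le\delta_1,\qquad U_k=d_k^2+\beta\|u^k\|^2.$$
Inequality (3.4), still with $M=\{0\}$ and now with $z=\hat x$, gives
$$U_{k+1}\le U_k-2\alpha\langle F(x^k),x^k-\hat x\rangle+c_1\alpha(\delta_1d_k+1/\sigma).$$
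Since $F=f_*-\nabla\varphi_*$, $f_*(x^*)=0$ and $\varphi_*(\hat x)=0$,
$$\langle F(x^k),x^k-\hat x\rangle\ge-\varphi_*(x^k)-c_2\delta_1d_k.$$
By (4.13), both $\|g(x^k)_+\|$ and $\sqrt\beta\|u^k\|$ are $O(1/\sigma)$. Thus (4.8) gives
$$-\varphi_*(x^k)=\sum_iu_i^*|g_i(x^k)|-2\langle u^*,g(x^k)_+\rangle\ge c_3d_k-c_4/\sigma.$$
If $(c_1+2c_2)\delta_1\le c_3$, these inequalities imply
$$U_{k+1}\le U_k-c_3\alpha\big(\sqrt{U_k}-c_5/\sigma\big).$$
As long as $\sqrt{U_k}\ge2c_5/\sigma$, we therefore have $\sqrt{U_{k+1}}\le\sqrt{U_k}-c_3\alpha/4$. For large $\sigma$, the range (4.13) contains at least $1/(2\alpha)$ steps, and $\sqrt{U_k}\le2\delta_1$ at its start. Require $\delta_1<c_3/16$. Then some index $k_1$ in this range has $\sqrt{U_{k_1}}\le2c_5/\sigma$.

From now on take $M=\Lambda$, so that $\Omega=\Omega_*$ and $f=f_*$. With $V$ redefined accordingly and $R=2c_5+\sqrt\tau\|u^*\|$, we have
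$$\|x^{k_1}-x^*\|\le\delta_1,\qquad\sigma\sqrt{V_{k_1}}\le R.\tag{4.14}$$

*Stage 3: linear convergence.* We first verify regularity for $x$ in a fixed small ball about $x^*$, $\sigma\sqrt V\le R$, and large $\sigma$. For $i\notin I$ we have $|u_i|\le R/\sqrt\tau$, so $p_i=0$. Hence (4.9) gives $\operatorname{dist}(p,\Lambda)\le h\|H-f_*(x)\|$.

By MFCQ, $\Lambda$ is compact. Its distance from each face of $R^m_+$ that it does not meet is therefore at least some $\varepsilon_1>0$. There are two cases.

If $\operatorname{dist}(p,\Lambda)<\varepsilon_1$, the support of $p$ contains the support of some $\bar u\in\Lambda$. Then (4.8) and (4.11) give
$$\sigma\operatorname{dist}(x,\Omega_*)\le h(1+\sqrt m)\|p-u\|,\qquad\operatorname{dist}(u,\Lambda)\le\|p-u\|+h\|H-f_*(x)\|.$$
Otherwise $\|H-f_*(x)\|\ge\varepsilon_1/h$, while $\sigma^2V\le R^2$.

In both cases the first inequality of (3.2) holds with a new $\kappa$ independent of $\delta_1$ and $\sigma$. We use the corresponding $\lambda$ and $b'$. The second inequality of (3.2) holds for large $\sigma$.

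Choose $T_*\ge2$ with $Ne^{-\gamma(T_*-1)}\le1/4$, and take $\Gamma$ from Lemma 3 for this horizon. Fix $\varepsilon\le1/\Gamma$ with $LN\sqrt{\Gamma\varepsilon}\le1/4$, and put $J=\lfloor T_*/\alpha\rfloor$. We claim that if $0<s\le\delta_1$ and
$$\|x^k-x^*\|\le s,\qquad\sigma\sqrt{V_k}\le Rs/\delta_1,\tag{4.15}$$
then (4.15) holds at $k+J$ with $s/2$ in place of $s$.

Let $y$ solve (2.3) from the projection of $x^k-x^*$ onto $C$. Put $\zeta=x^*+y$ and $r=LNs$, so that $\omega\le s/4$. For small $\delta_1$, the curve $\zeta$ is $r$-Lipschitz and $\|f_*(\zeta)\|\le r$. By (4.3), (4.10) and $f_*(\zeta)=By+o(s)$,
$$\operatorname{dist}(\zeta,\Omega_*)=O(s^2),\qquad W(x^k,u^k;\zeta(0))^{1/2}\le\frac{Rs}{\delta_1\sigma}+O(s^2),$$
$$\langle\dot\zeta+f_*(\zeta),\zeta-x\rangle\le r\operatorname{dist}(x,\Omega_*)+o(s^2)\qquad\text{for }\|x-\zeta\|\le2\omega.$$
The remainders are uniform in $t$, $x$, $x^k$ and $\sigma$. Take $\delta_1$ small enough to absorb them in the tolerances of Lemma 3, and to ensure $\ell r\le L\sqrt\tau$ and $b'LN\delta_1\le R/4$. All hypotheses of that lemma then hold for large $\sigma$, uniformly in $s$. It gives
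$$\|x^{k+J}-x^*\|\le\frac s4+\frac s4,\qquad\sigma\sqrt{V_{k+J}}\le\Big(e^{-\lambda\sigma/2}+\frac14\Big)\frac{Rs}{\delta_1}\le\frac{Rs}{2\delta_1}.$$
This proves the claim. At intermediate indices $j$, the lemma gives $\|x^j-x^*\|\le(N+1)s$ and $\sigma\sqrt{V_j}\le Rs/\delta_1$.

Apply the claim repeatedly, starting from (4.14). Since $k_1\alpha\le T$ and the earlier iterates lie within $\rho$ of $X$, we obtain the asserted bound with $\gamma'=(\log2)/T_*$. Finally, the argument for (3.3) gives
$$\|u^{j+1}-u^j\|\le2\operatorname{dist}(u^j,\Lambda)+\sigma a\operatorname{dist}(x^{j+1},\Omega_*).$$
Both terms tend to zero at a geometric rate. Hence $u^j$ converges R-linearly to a point of $\Lambda$. □

The constant trajectory $z\equiv x^*$ is allowed in Theorem 2. In that case the theorem provides a neighborhood of $x^*$ independent of $\sigma$, and $u^0$ need not be close to $\Lambda$.

## 5. Application to Traffic Equilibrium and Complementarity Problems

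In the dual traffic model of [8], the variables are the arc costs $c$ and the origin-destination costs $v$. The mapping is $F(c,v)=(\hat f(c),-\hat d(v))$, where $\hat f$ gives the arc flows and $\hat d$ the demands. Each path contributes one constraint, which bounds the cost of its origin-destination pair by the sum of its arc costs. The multipliers are path flows. These are often nonunique, in which case the active gradients are dependent and the second order estimate of [8] is not defined.

The constraints are affine, and decreasing all components of $v$ strictly decreases every constraint function. Thus (4.7) and MFCQ hold automatically. For continuously differentiable $F$, Theorems 1 and 2 apply at every linearly stable equilibrium, with all path constraints included in Algorithm 1.

Here $B=F'(x^*)$ and $C=\{y\mid Ay\le0,\ \langle F(x^*),y\rangle=0\}$ do not depend on the path flow. If some equilibrium path flow is positive on every active path, then $C$ is a subspace, and Lemma 1(c) reduces linear stability to an eigenvalue test.

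In the following cases all trajectories converge. The second case does not require $F$ to be monotone.

**Corollary 1.** Assume one of the following:

(a) $g$ is affine, $g(x)<0$ for some $x$, and $F$ is strongly monotone.

(b) $g(x)=-x$, and $GF$ is strongly monotone for some positive diagonal matrix $G$.

Fix $\tau>0$ with $\tau\|\nabla g\|^2<1$ and a bounded subset of $S\times R^m$. For all sufficiently large $\sigma$, Algorithm 1 with $\alpha=\tau/\sigma$ converges R-linearly to a solution of (2.1) from every point of this subset.

*Proof:* In case (a), let $G$ be the identity. In both cases $G$ maps each normal cone of $S$ onto itself. Hence the solution $x^*$ of the strongly monotone variational inequality for $GF$ satisfies $-F(x^*)\in N_S(x^*)$, and it has a multiplier $u^*$.

Let $\chi>0$ be the modulus of strong monotonicity. Monotonicity of $N_S$ gives
$$\langle z-x^*,G\dot z\rangle\le-\chi\|z-x^*\|^2$$
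along solutions of (2.2). These exist locally by [2], because $F$ is locally Lipschitz. The inequality shows that they exist for all time and tend to $x^*$. The matrix $G$ also preserves the normal cones of $C$, so $\langle y,G\dot y\rangle\le-\chi\|y\|^2$ along (2.3). Thus $(x^*,u^*)$ is linearly stable. Apply Theorem 2 at each point of the closure of the set of initial $x^0$, and take a finite cover. □

## 6. Examples

The first example shows that linear stability is strictly weaker than second order sufficiency.

**Problem 1.** In $R^3$, let
$$F(x)=(3x_2,\ -3x_1+x_2,\ 1),\qquad g(x)=(-x_1,\ -x_2,\ -x_3-x_1^2).$$
The set $S$ is non-convex. The point $x^*=0$ has the unique multiplier $u^*=(0,0,1)$, and strict complementarity fails. We have $C=R_+^2\times\{0\}$, and $B$ acts on the first two coordinates as
$$\begin{pmatrix}-2&3\\-3&1\end{pmatrix}.$$
Both eigenvalues of this matrix have real part $-1/2$. The second order sufficient condition fails in the direction $(1,0,0)$. At the feasible points $x=(t,0,-t^2)$, $t>0$, the augmented mapping $H$ of (3.1) satisfies
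$$\langle H(x,u^*),x-x^*\rangle=-2t^2<0$$
for every $\sigma$. So no penalty parameter makes $H(\cdot,u^*)$ locally monotone, or makes $x^*$ a local Minty solution for it.

Nevertheless, the pair is linearly stable. While $y_1>0$, system (2.3) reads $\dot y_1=2y_1-3y_2$, $\dot y_2=3y_1-y_2$. The polar angle increases at the rate
$$3-\frac{3y_1y_2}{y_1^2+y_2^2}\ge\frac32,$$
so the solution reaches $y_1=0$ by time $\pi/3$. It then remains on this axis, with $\xi=(-3y_2,0,0)$ and $\dot y_2=-y_2$. Since $\|A\|=1$, Theorem 1 applies, and so does Theorem 2 with $z\equiv0$, for every fixed $\tau\in(0,1)$ and all large $\sigma$.

The second example shows that the order $1/\sigma$ in (4.1) cannot be improved.

**Problem 2.** Let $n=m=1$, $F(x)=1$ and $g(x)=-x$. The solution $(0,1)$ is linearly stable because $C=\{0\}$. Near it, Algorithm 1 is affine, and its matrix has trace $2(1-\tau)$ and determinant $1-\tau$. The characteristic polynomial takes the value $4-3\tau$ at $-1$. The solution is therefore an unstable fixed point whenever $\alpha\sigma>4/3$.

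## 7. Conclusion

For fixed step lengths and large penalty parameters, the method of [8] converges locally with the first order multiplier update. The linear independence, strict complementarity and positive definiteness assumptions can all be replaced by linear stability, which is equivalent to the uniform estimate (4.2). Under MFCQ and (4.7), convergence extends to the initial point of any trajectory tending to the solution, with a penalty threshold that depends on the trajectory.

We have not analysed the line search rule or the path generation technique used in the computations of [8]. The best upper bound on $\alpha\sigma\|A\|^2$ in Theorem 1, which lies between $1$ and $4/3$, also remains to be determined.
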